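\documentclass{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{assmp}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\fnorm}[1]{\lVert #1 \rVert_{\calF_1}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{A short proof that shallow diffusion networks learn\\ hidden low-dimensional structure}
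\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data lie on an unknown $d$-dimensional subspace of $\R^D$, denoising score matching over a ball in the Barron space of shallow networks estimates the score at the rate $n^{-2/(d+5)}$, with only polynomial dependence on $D$. This is a theorem of Boffi, Jacot, Tu and Ziemann. We give a short proof of it from textbook tools. The statistical part rests on one second-moment inequality for averages of ReLU neurons, applied once to random data and once to random weights. The approximation part is a Plancherel computation. The proof uses no fast-rate theorem for smooth losses, no local complexities and no spherical harmonics. It gives a slightly sharper bound, and it also covers data with independent components.
\end{abstract}

\section{Introduction}

A diffusion model turns noise into data by following an estimate of the score, the gradient of the log-density of the noised data \citep{song}. An estimate that is accurate in $L_2$ is enough for accurate sampling \citep{benton}. The statistical cost of the method therefore lies in learning the score, and for a general Lipschitz score this cost is exponential in the dimension \citep{wibisono}.

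\citet{bjtz} proved that shallow networks escape this cost when the data lie on a hidden subspace. Their estimator minimizes the denoising loss over a ball in the Barron space and is not given the subspace, yet the exponent in its rate depends only on the dimension of that subspace. Their proof rests on two substantial results, the fast-rate theorem for smooth losses of \citet{srebro} and an approximation theorem that \citet{bach} proved with spherical harmonics. To apply these, they also use Dudley's entropy integral, the vector contraction inequality of \citet{maurer}, a score perturbation lemma of \citet{lee}, and a coupling of the sample with a truncated sample.

In this work we prove the theorem without any of those tools. The main simplification is to separate the noise from the design before asking for uniform convergence. The noise then needs only a crude bound of order $n^{-1/2}$. For the design it is enough to bound the population norm of a network by a constant multiple of its empirical norm, up to a small error. Both estimates come from the same inequality, because a neuron is symmetric in its weight and its input. We also prove the approximation bound in full. The outside facts that remain are Tweedie's formula, symmetrization, scalar contraction, the volume bound for nets, sub-Gaussian moment bounds, and Fourier inversion with Plancherel's theorem.

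\section{Related Work}

\paragraph{Sample complexity of score matching.}
\citet{chen} analyzed the subspace model with an architecture adapted to it, and the score decomposition \eqref{eq:decomp} is theirs. The theorems reproved here are due to \citet{bjtz}, and we know of no other proof of them. Recently, \citet{liu} studied denoising score matching with norm-constrained shallow networks by truncation and local Rademacher complexity. Their rates concern smooth densities in a fixed ambient dimension, rather than adaptation to a subspace.

\paragraph{Learning in Barron spaces.}
Adaptation of the Barron space to functions of a few linear features goes back to \citet{bach}, who also bounds its Rademacher complexity by contraction. \citet{yza} removed a logarithm from his approximation rate, and obtained the exponent $2/(d+5)$ in Lipschitz regression from a complexity bound of order $n^{-1/2}$. Our proof of the approximation rate specializes the Radon transform argument of \citet{mao}, which builds on \citet{ongie}. \citet{yzb} analyze least squares by a basic inequality followed by a comparison of norms, as we do. They use local complexities and clip the estimator, whereas the estimator here is not clipped.

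\paragraph{Comparing empirical and population norms.}
Splitting least squares into a noise term and a one-sided quadratic term is a standard device \citep{mendelson}, and our noise bound is the ``slow rate'' argument for the Lasso \citep[Chapter 6]{bvdg}. Sampling neurons is Maurey's method \citep{pisier}; for its use in the uniform norm see \citet{yukich} and \citet{kb}. Placing a level set of a net element between two level sets of a function comes from margin bounds \citep{bartlett,schapire}. Using one Maurey net for each scale of function values is the idea behind the restricted isometry proofs of \citet{bourgain} and \citet{haviv}. Our Lemma~\ref{lem:compare} is a one-sided, constant-factor analogue of \citet[Theorem 3.1]{haviv}. We claim none of these techniques as new. Our contribution is to reduce the theorem to their most elementary forms.

\section{Problem Formulation and Main Results}

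We observe $n$ iid samples $x_0^1,\dots,x_0^n$ from a distribution $p_0$ on $\R^D$. A time $t>0$ is fixed throughout.

\paragraph{Score function estimation.}
The Ornstein--Uhlenbeck process started from $p_0$ has at time $t$ the law of
\[
x_t := m_t x_0+\sigma_t w,\qquad m_t:=e^{-t},\qquad \sigma_t:=\sqrt{1-e^{-2t}},
\]
where $w\sim\mathsf N(0,I_D)$ is independent of $x_0\sim p_0$. Let $p_t$ be the density of $x_t$ and let $s_\star:=\nabla\log p_t$. Differentiating the Gaussian convolution gives Tweedie's formula \citep{efron},
\begin{equation}\label{eq:tweedie}
s_\star(x_t)=\E[-w/\sigma_t\mid x_t].
\end{equation}
Each sample is noised independently, $x_t^i:=m_tx_0^i+\sigma_tw^i$. The risk and the empirical denoising loss are
\[
\calR_t(s):=\E\norm{s(x_t)-s_\star(x_t)}^2,\qquad
\hat\calL_t(s):=\frac1n\sum_{i=1}^n\norm{s(x_t^i)+w^i/\sigma_t}^2 .
\]

\paragraph{The Barron space $\calF_1$.}
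For $x\in\R^p$ write $\tilde x:=(x,1)$, and let $a_+:=\max\{a,0\}$. The space $\calF_1$ consists of the maps
\[
f(x)=\int_{\bbS^{p-1}\times\bbS^{p}}u\,\ip{v}{\tilde x}_+\,\rmd\mu(u,v),
\]
where $\mu$ is a finite signed measure. The norm $\fnorm f$ is the infimum of the total variations of the measures that represent $f$. Given a radius $R_t$, the estimator $\hat s_t$ is any measurable minimizer of $\hat\calL_t$ over $\{s:\fnorm s\le R_t\}$.

Our neurons have a bias, as do those of \citet{bach}. The definition displayed by \citet{bjtz} omits the bias, but the approximation theorem they invoke needs it, and so does their conclusion. Indeed, networks without bias satisfy $f(2x)=2f(x)$, and this identity passes almost everywhere to limits in $L_2(p_t)$. For Gaussian data with nonzero mean, $s_\star$ is affine with $s_\star(0)\neq0$, so it lies at a positive distance from all such networks. We therefore read their theorems with the bias included.

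\paragraph{Notation.}
The Euclidean norm is $\norm{\cdot}$, and $B_2(p)$ is the closed unit ball of $\R^p$. For a real random variable, $|Y|_q:=(\E|Y|^q)^{1/q}$. We write $P$ for the law of $x_t$ and $P_n$ for the empirical law of the $x_t^i$; their $L_2$ norms are $\norm{\cdot}_P$ and $\norm{\cdot}_n$. The symbol $\lesssim$ hides a universal constant, and $O_d(1)$ is a constant that depends only on $d$.

\subsection{Learning latent subspace structure}

Suppose that, for an unknown $U\in\R^{D\times d}$ with $U^\T U=I_d$,
\begin{equation}\label{eq:subspace}
x_0=Uz_0,\qquad z_0\sim\pi_0 .
\end{equation}
Let $\pi_t$ be the density of $z_t:=U^\T x_t=m_tz_0+\sigma_tU^\T w$.

\begin{assmp}\label{as:subg}
For some $\beta\ge1$ and all $\lambda\in\R$, we have $\E\exp(\lambda(\norm{z_0}-\E\norm{z_0}))\le\exp(\lambda^2\beta^2/2)$.
\end{assmp}

\begin{assmp}\label{as:lip}
For some $L\ge1$, the map $\nabla\log\pi_t$ is $L$-Lipschitz on $\R^d$.
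\end{assmp}

\noindent
With $\mu_0:=(\E\norm{z_0}^2)^{1/2}$, set
\[
\kappa_x:=\mu_0\vee\sigma_t\sqrt D\vee\beta,\qquad \kappa_z:=\mu_0\vee\sigma_t\sqrt d\vee\beta .
\]
These are the quantities written $\mu_{t,x}\vee\beta$ and $\mu_{t,z}\vee\beta$ by \citet{bjtz}.

\begin{thm}\label{thm:main}
Let $p_0$ satisfy \eqref{eq:subspace} and Assumptions~\ref{as:subg} and~\ref{as:lip}. Let $n\ge8$, and define
\[
\bar R_t:=2\,(L\kappa_z)^{\frac{2(d+3)}{d+5}}\Big(\frac{\sigma_t}{\kappa_x\sqrt D}\Big)^{\frac{d+1}{d+5}} .
\]
Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $R_t=\bar R_t\,n^{\frac{d+1}{2(d+5)}}+D/\sigma_t^2$ and $n\ge D^7\sigma_t^{-14}\kappa_x^2(L\kappa_z)^{d+3}$;
\item[(ii)] $R_t=\bar R_t\,n^{\frac{d+1}{2(d+5)}}+2(D-d)/\sigma_t^2$ and $n\ge D\sigma_t^{-2}\kappa_x^2(L\kappa_z)^{d+3}\vee D^3\sigma_t^{-6}\kappa_x^2$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
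\E\,\calR_t(\hat s_t)\le O_d(1)\,\log^3 n\left(\Big[\frac{D}{\sigma_t^2n}(L\kappa_z)^{d+3}\kappa_x^2\Big]^{\frac2{d+5}}+\sqrt{\frac{D^3\kappa_x^2}{\sigma_t^6n}}\right).
\end{equation}
\end{thm}

Case (i) implies the main theorem of \citet[Section 3.1]{bjtz}. The radius has the form they prescribe, with $\bar R_t$ independent of $n$. The condition on $n$ also has their form: a polynomial of universal degree in $(D,1/\sigma_t,\kappa_x)$, times a polynomial in the latent parameters whose degree depends on $d$. Their bound is \eqref{eq:main} with $D^2$ for $D$ in the first term, with logarithmic factors $\log^{O(d)}$, and with $L$ replaced by the larger constant
\[
\bar L=cL\big(\mu_0+\sqrt d+\norm{\nabla\log\pi_0(0)}\big),\qquad c\ge1 .
\]
They impose Assumption~\ref{as:lip} at all times, while we use it only at time $t$.

Case (ii) covers the additive term $2(D-d)/\sigma_t^2$, which is the one that appears in their proof. Its condition on $n$ says only that each of the two terms in parentheses in \eqref{eq:main} is at most one.

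\subsection{Extension to independent component structure}

Now suppose that $x_0=\sum_{j=1}^KU_jz_0^{(j)}$, where $[U_1,\dots,U_K]$ is an orthogonal $D\times D$ matrix and the $z_0^{(j)}\in\R^{d_j}$ are independent. Let the $j$-th component satisfy Assumptions~\ref{as:subg} and~\ref{as:lip} with constants $\beta_j$ and $L_j$, and let $\kappa_j$ be its value of $\kappa_z$. Define $\kappa_x$ as before, with $\mu_0^2:=\E\norm{x_0}^2$ and $\beta^2:=\sum_j\beta_j^2$.

\begin{thm}\label{thm:ind}
In this setting, let $n\ge8\vee\max_j DK\sigma_t^{-2}\kappa_x^2(L_j\kappa_j)^{d_j+3}$, and take
\[
R_t:=\sum_{j=1}^K(L_j\kappa_j)^{\frac{2(d_j+3)}{d_j+5}}\Big(\frac{\sigma_t}{\kappa_x\sqrt{DK}}\Big)^{\frac{d_j+1}{d_j+5}}n^{\frac{d_j+1}{2(d_j+5)}} .
\]
Then
\[
\E\,\calR_t(\hat s_t)\le\log^3n\sum_{j=1}^KO_{d_j}(1)\Big[\frac{DK}{\sigma_t^2n}(L_j\kappa_j)^{d_j+3}\kappa_x^2\Big]^{\frac2{d_j+5}} .
\]
\end{thm}

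This implies the score estimation theorem of \citet[Section 3.2]{bjtz}. They deduce their sampling guarantees from the two risk bounds and the sampler analysis of \citet{benton}, and we do not revisit that step.

\section{Proof Ideas}

We state the four estimates behind the theorems here and prove them in the appendices. From now on $n\ge8$, and
\[
\eta:=\frac{\kappa_x}{\sigma_t}\sqrt{\frac Dn}.
\]
Assumption~\ref{as:subg} enters only through the moment bounds
\begin{equation}\label{eq:moments}
\big|\norm{\tilde x_t}\big|_q\le c_0\kappa_x\sqrt q,\qquad \big|\norm{\tilde z_t}\big|_q\le c_0\kappa_z\sqrt q\qquad(q\ge2),
\end{equation}
where $c_0$ is universal.

\subsection{Basic inequality}

The statistical part of the argument does not use the latent structure.

\begin{prop}\label{prop:oracle}
For any $p_0$ that satisfies the first bound in \eqref{eq:moments}, and any $R_t>0$,
\[
\E\,\calR_t(\hat s_t)\lesssim\inf_{\fnorm s\le R_t}\calR_t(s)+R_t\eta+R_t^2\eta^2\log^3n .
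\]
\end{prop}

\citet{bjtz} compare the population and empirical denoising losses up to a factor $1+\gamma$. These losses include the variance of the noise, so $\gamma$ must tend to zero and the dependence on it must be sharp. This is why they need a fast-rate theorem. We expand the square first, so that the squared noise cancels. What remains is a term linear in the noise, which costs $R_t\eta$, and a comparison of norms in which any constant factor is harmless.

\subsection{Approximation with $\calF_1$}

\begin{lemma}\label{lem:approx}
Let $g:\R^d\to\R^d$ be $1$-Lipschitz with $\norm{g(0)}\le1$. For every $r>0$ there is an $h$ with $\fnorm h\le r$ and
\[
\sup_{z\in B_2(d)}\norm{h(z)-g(z)}\le O_d(1)\,r^{-2/(d+1)} .
\]
\end{lemma}

To apply this to the latent score we need to bound the score at the origin. A score has mean zero, so its Lipschitz constant gives such a bound at once. Accuracy $\e$ then costs a norm of order $\e^{-(d+1)/2}$. Balancing $\e^2$ against $\e^{-(d+1)/2}\eta$ produces the exponent $2/(d+5)$.

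\subsection{Uniform convergence}

\begin{lemma}\label{lem:ridge}
Let $(a_i,b_i)_{i=1}^N$ be iid copies of a pair of random vectors $(a,b)\in\R^k\times\R^l$ with $\E[\norm a^2\norm b^2]<\infty$. Then
\[
\E\sup_{\theta\in B_2(l)}\Big\lVert\frac1N\sum_{i=1}^Na_i\ip{\theta}{b_i}_+-\E\big[a\ip{\theta}{b}_+\big]\Big\rVert^2\le\frac{16}{N}\,\E\big[\norm a^2\norm b^2\big].
\]
\end{lemma}

When $b$ is an input and $\theta$ is a weight, this bounds the noise term. When $b$ is a weight and $\theta$ is an input, it shows that every network of norm one is $\tau$-close to a network with $O(\tau^{-2})$ neurons. The second reading leads to the comparison of norms.

\begin{lemma}\label{lem:compare}
Let $\Delta:=\sup_{\fnorm f\le1}\big(\norm f_P^2-96\norm f_n^2\big)$. If the first bound in \eqref{eq:moments} holds, then $\E\Delta\lesssim\eta^2\log^3n$.
\end{lemma}

The error here is of order $1/n$ for a simple reason. To locate the set where $\norm f$ exceeds a level $\tau$, it suffices to know $f$ to accuracy about $\tau$. A union bound over networks of that accuracy costs about $\tau^{-2}/n$, while the level has weight $\tau^2$ in $\norm f_P^2$. So each dyadic level costs about $1/n$.

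\section{Conclusion}

The adaptation of shallow diffusion networks to a hidden subspace follows from a moment inequality, a sum over level sets and a Plancherel identity. Proposition~\ref{prop:oracle} assumes nothing about the geometry of the data, so extending the result to another latent structure is purely a question of approximation. The argument does not improve the exponent $2/(d+5)$. In particular, it does not address the exponent $2/(d+4)$ asked for by \citet{bjtz}.

\appendix

\section{Preliminary results}

\begin{fact}\label{fact:F1}
The norm of $\calF_1$ has the following properties.
\begin{enumerate}
\item[(a)] $\fnorm f\le1$ if and only if $f(x)=\E[u\ip{v}{\tilde x}_+]$ for some random pair $(u,v)\in B_2(p)\times B_2(p+1)$. In particular, $\norm{f(x)}\le\fnorm f\norm{\tilde x}$.
\item[(b)] If $A\in\R^{p'\times p}$ and $B\in\R^{p\times p'}$ have operator norm at most one, then $\fnorm{Af(B\,\cdot)}\le\fnorm f$.
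\item[(c)] The affine map $x\mapsto u\ip{v}{\tilde x}$ has norm at most $2\norm u\norm v$.
\end{enumerate}
\end{fact}

\begin{proof}
The infimum defining $\fnorm f$ is attained, by weak-$*$ compactness. For (a), absorb the sign and the total mass of $\mu$ into $u$; for the converse, normalize $u$ and $v$ by homogeneity. Part (b) follows from (a), and (c) follows from $a=a_+-(-a)_+$.
\end{proof}

We next check \eqref{eq:moments}. A centered $\beta$-sub-Gaussian variable has $L_q$ norm $\lesssim\beta\sqrt q$ \citep[Proposition 2.5.2]{vershynin}. Hence $\big|\norm{z_0}\big|_q\lesssim\mu_0+\beta\sqrt q$. Minkowski's inequality for the sum of squared coordinates gives $\big|\norm w\big|_q\lesssim\sqrt{Dq}$ and $\big|\norm{U^\T w}\big|_q\lesssim\sqrt{dq}$. Both bounds in \eqref{eq:moments} now follow from the triangle inequality, since $\beta\ge1$.

\begin{fact}\label{fact:tail}
Let $Y\ge1$ satisfy $|Y|_q\le c_0\kappa\sqrt q$ for all $q\ge2$, and put $M:=ec_0\kappa\sqrt{\log n}$. Then $M\ge\E Y\ge1$ and $\E[Y^2\ind\{Y>M\}]\le M^2/n$.
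\end{fact}

\begin{proof}
Take $q=\log n\ge2$. Then $|Y|_q\le M/e$, and $\E[Y^2\ind\{Y>M\}]\le M^2\,\E(Y/M)^q\le M^2e^{-q}$.
\end{proof}

The proof of Lemma~\ref{lem:ridge} uses two classical inequalities. Let $\rho_1,\dots,\rho_N$ be independent uniform signs, independent of all other variables. For iid $X_i$ and a class $\calG$ of integrable real functions, symmetrization \citep[Lemma 2.3.1]{vw} gives
\[
\E\sup_{g\in\calG}\Big|\sum_i\big(g(X_i)-\E g(X_i)\big)\Big|^2\le4\,\E\sup_{g\in\calG}\Big|\sum_i\rho_ig(X_i)\Big|^2 .
\]
For a bounded set $S\subset\R^N$ and $1$-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$, contraction \citep[Theorem 4.12]{lt} gives
\[
\E\sup_{y\in S}\Big|\sum_i\rho_i\varphi_i(y_i)\Big|^2\le4\,\E\sup_{y\in S}\Big|\sum_i\rho_iy_i\Big|^2 .
\]
All suprema below can be restricted to countable dense subsets, so they are measurable.

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
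The supremum of a squared norm is at most the sum of the suprema of the squared coordinates, so we may assume that $a$ is scalar. Symmetrize. Then, conditionally on the data, apply contraction with $y_i=|a_i|\ip{\theta}{b_i}$ and $\varphi_i(y)=\sgn(a_i)\,y_+$. The left side is at most
\[
\frac{16}{N^2}\,\E\sup_{\theta\in B_2(l)}\Big\langle\theta,\sum_i\rho_i|a_i|b_i\Big\rangle^2
=\frac{16}{N^2}\,\E\Big\lVert\sum_i\rho_i|a_i|b_i\Big\rVert^2
=\frac{16}N\,\E\big[a^2\norm b^2\big].\qedhere
\]
\end{proof}

\section{$\calF_1$ approximation of Lipschitz functions}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Put $G(z):=g(z)\min\{1,(2-\norm z)_+\}$. This map equals $g$ on $B_2(d)$, vanishes for $\norm z\ge2$, is bounded by $3$, and is $4$-Lipschitz. For $\delta\in(0,1]$, let $H$ be its convolution with $\mathsf N(0,\delta^2I_d)$. Then $H$ is a Schwartz function, is again bounded by $3$ and $4$-Lipschitz, and satisfies $\norm{H-G}\le4\delta\sqrt d$ everywhere.

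Write $H(z)=\int\hat H(\omega)e^{\mathrm i\ip\omega z}\,\rmd\omega$. In polar coordinates,
\[
H(z)=\int_{\bbS^{d-1}}\phi_\theta(\ip\theta z)\,\rmd\theta,\qquad
\phi_\theta(b):=\frac12\int_\R|\lambda|^{d-1}\hat H(\lambda\theta)e^{\mathrm i\lambda b}\,\rmd\lambda ,
\]
where $\rmd\theta$ is surface measure (counting measure if $d=1$). Each $\phi_\theta$ is smooth and takes values in $\R^d$. Expand it at zero by Taylor's formula with integral remainder. For $z\in B_2(d)$ this gives
\[
H(z)=H(0)+\nabla H(0)z+\int_{\bbS^{d-1}}\int_{-1}^1\phi_\theta''(b)\,\big(\sgn(b)(\ip\theta z-b)\big)_+\,\rmd b\,\rmd\theta .
\]
Define $h$ on all of $\R^d$ by the right side. Its affine part has norm $O_d(1)$ by Fact~\ref{fact:F1}(c). Its integral part has norm at most $\sqrt2\int_{\bbS^{d-1}}\int_{-1}^1\norm{\phi_\theta''(b)}\,\rmd b\,\rmd\theta$. By Plancherel's theorem in $b$, and since $\hat H(\omega)=e^{-\delta^2\norm\omega^2/2}\hat G(\omega)$,
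\[
\int_{\bbS^{d-1}}\int_\R\norm{\phi_\theta''(b)}^2\,\rmd b\,\rmd\theta
=\pi\int\norm\omega^{d+3}\norm{\hat H(\omega)}^2\,\rmd\omega
\le\pi\sup_{\lambda\ge0}\big(\lambda^{d+1}e^{-\delta^2\lambda^2}\big)\int\norm\omega^2\norm{\hat G(\omega)}^2\,\rmd\omega .
\]
The supremum is $O_d(1)\delta^{-(d+1)}$. The last integral equals $(2\pi)^{-d}\sum_k\int\norm{\partial_kG}^2$, which is at most $O_d(1)$. By Cauchy--Schwarz, $\fnorm h\le C_d\,\delta^{-(d+1)/2}$ for a constant $C_d$ that depends only on $d$.

If $r\ge C_d$, take $\delta=(C_d/r)^{2/(d+1)}$. If $r<C_d$, the zero network suffices, since $\norm g\le2$ on $B_2(d)$.
\end{proof}

Rescaling gives the bound for the latent score.

\begin{prop}\label{prop:latent}
Suppose Assumptions~\ref{as:subg} and~\ref{as:lip} hold. For $\e\in(0,1]$, put $r:=(L\kappa_z)^{(d+3)/2}\e^{-(d+1)/2}$. There is an $h:\R^d\to\R^d$ with $\fnorm h\le r$ and
\[
\E\norm{h(z_t)-\nabla\log\pi_t(z_t)}^2\le O_d(1)\big(\e^2+r^2\kappa_z^2/n\big)\log^2n .
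\]
\end{prop}

\begin{proof}
Let $\psi:=\nabla\log\pi_t$, and take $M=ec_0\kappa_z\sqrt{\log n}$ from Fact~\ref{fact:tail} with $Y=\norm{\tilde z_t}$. Tweedie's formula in $\R^d$ gives $\E\psi(z_t)=0$, so
\[
\norm{\psi(0)}=\norm{\E[\psi(0)-\psi(z_t)]}\le L\,\E\norm{z_t}\le LM .
\]
Apply Lemma~\ref{lem:approx} to $g(z)=\psi(Mz)/(LM)$ with norm bound $r/(LM)$, and call the result $h_0$. Set $h(z):=LM\,h_0(z/M)$. Then $\fnorm h\le r$ by Fact~\ref{fact:F1}(b). Where $\norm{\tilde z}\le M$,
\[
\norm{h(z)-\psi(z)}\le O_d(1)(LM)^{\frac{d+3}{d+1}}r^{-\frac2{d+1}}=O_d(1)(M/\kappa_z)^{\frac{d+3}{d+1}}\e\le O_d(1)\,\e\log n .
\]
Where $\norm{\tilde z}>M$, the error is at most $r\norm{\tilde z}+L(M+\norm z)\le3r\norm{\tilde z}$, because $L\le r$. By Fact~\ref{fact:tail}, this region contributes at most $9r^2M^2/n$ to the mean squared error.
\end{proof}

\section{Uniform convergence and the basic inequality}

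\begin{proof}[Proof of Lemma~\ref{lem:compare}]
\emph{A net at each scale.}
Fix $\tau\in(0,1]$ and put $N:=\lceil64/\tau^2\rceil$. The ball $B_2(p)$ contains a $\tau/4$-net with at most $(9/\tau)^p$ points \citep[Corollary 4.2.13]{vershynin}. Let $\calG_\tau$ be the set of averages of $N$ neurons $u\ip v{\tilde x}_+$, with $u$ and $v$ taken from such nets of $B_2(D)$ and $B_2(D+1)$. Then
\[
\log|\calG_\tau|\le N(2D+1)\log(9/\tau)\lesssim D\tau^{-2}\log(9/\tau).
\]
Let $\fnorm f\le1$, and write $f(x)=\E[u\ip v{\tilde x}_+]$ as in Fact~\ref{fact:F1}(a). Apply Lemma~\ref{lem:ridge} with $(a,b)=(u,v)$ and $\theta=\tilde x/\norm{\tilde x}$. It shows that some average of $N$ neurons is within $4\norm{\tilde x}/\sqrt N\le\tau\norm{\tilde x}/2$ of $f(x)$ for all $x$. Rounding the weights to the nets changes each neuron by at most $\tau\norm{\tilde x}/2$. So there is a $g\in\calG_\tau$ with
\begin{equation}\label{eq:net}
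\norm{f(x)-g(x)}\le\tau\norm{\tilde x}\qquad\text{for all }x\in\R^D .
\end{equation}

\emph{One level.}
Take $M=ec_0\kappa_x\sqrt{\log n}$ from Fact~\ref{fact:tail} with $Y=\norm{\tilde x_t}$. For $\fnorm f\le1$, let
\[
\bar f(x):=M^{-1}\norm{f(x)}\,\ind\{\norm{\tilde x}\le M\}\in[0,1].
\]
For $f$ and $g$ as in \eqref{eq:net} we have $|\bar f-\bar g|\le\tau$, so $\{\bar f>3\tau\}\subset\{\bar g>2\tau\}\subset\{\bar f>\tau\}$. Therefore
\begin{equation}\label{eq:level}
P\{\bar f>3\tau\}\le2P_n\{\bar f>\tau\}+Z_\tau,\qquad Z_\tau:=\max_{g\in\calG_\tau}\,(P-2P_n)\{\bar g>2\tau\}.
\end{equation}
For any fixed set $A$, since $1-e^{-1}>1/2$,
\[
\E\exp\Big(\frac n2(P-2P_n)(A)\Big)=\Big[e^{P(A)/2}\big(1-(1-e^{-1})P(A)\big)\Big]^n\le1 .
\]
Thus $\E e^{nZ_\tau/2}\le|\calG_\tau|$, and Jensen's inequality gives $\tau^2\,\E Z_\tau\lesssim D\log(9/\tau)/n$.

\emph{Summing the levels.}
Let $\tau$ range over $2^{-k}$ for $1\le k\le\lceil\log_2n\rceil$. Every $y\in[0,1]$ satisfies
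\[
y^2\le\frac9{n^2}+36\sum_\tau\tau^2\ind\{y>3\tau\},\qquad\sum_\tau\tau^2\ind\{y>\tau\}\le\frac43y^2 .
\]
For the first inequality, either $y\le3/n$, or the largest $\tau$ with $y>3\tau$ has $y\le6\tau$. The second is a geometric series. Apply both with $y=\bar f(x)$ and use \eqref{eq:level} to get
\[
\norm{\bar f}_P^2\le96\norm{\bar f}_n^2+\frac9{n^2}+36\sum_\tau\tau^2Z_\tau .
\]
Now $M^2\norm{\bar f}_n^2\le\norm f_n^2$, and $\norm f_P^2\le M^2\norm{\bar f}_P^2+M^2/n$ by Fact~\ref{fact:tail}. Hence
\[
\E\Delta\le M^2\Big(\frac{10}n+36\sum_\tau\tau^2\,\E Z_\tau\Big)\lesssim\frac{D\kappa_x^2\log^3n}n\le\eta^2\log^3n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Let $\xi:=-w/\sigma_t-s_\star(x_t)$, and let $\xi^i$ be its value on the $i$-th sample. By \eqref{eq:tweedie}, $\E[\xi\mid x_t]=0$ and $\E[\norm\xi^2\mid x_t]\le\sigma_t^{-2}\E[\norm w^2\mid x_t]$. Define
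\[
W:=\sup_{v\in B_2(D+1)}\Big\lVert\frac1n\sum_{i=1}^n\xi^i\ip v{\tilde x_t^i}_+\Big\rVert .
\]
Lemma~\ref{lem:ridge} with $(a,b)=(\xi,\tilde x_t)$, followed by Cauchy--Schwarz and \eqref{eq:moments}, gives
\[
\E W^2\le\frac{16}{\sigma_t^2n}\,\E\big[\norm w^2\norm{\tilde x_t}^2\big]\lesssim\eta^2 .
\]
Fix $s$ with $\fnorm s\le R_t$ and put $f:=\hat s_t-s$, so that $\fnorm f\le2R_t$. Expand the squares in $\hat\calL_t(\hat s_t)\le\hat\calL_t(s)$ and use Fact~\ref{fact:F1}(a):
\[
\norm{\hat s_t-s_\star}_n^2\le\norm{s-s_\star}_n^2+\frac2n\sum_{i=1}^n\ip{\xi^i}{f(x_t^i)}\le\norm{s-s_\star}_n^2+4R_tW .
\]
Hence $\norm f_n^2\le4\norm{s-s_\star}_n^2+8R_tW$, and so $\E\norm f_n^2\lesssim\calR_t(s)+R_t\eta$. By the definition of $\Delta$,
\[
\calR_t(\hat s_t)\le2\calR_t(s)+2\norm f_P^2\le2\calR_t(s)+192\norm f_n^2+8R_t^2\Delta .
\]
Take expectations, apply Lemma~\ref{lem:compare}, and take the infimum over $s$.
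\end{proof}

\section{Analysis of subspace structure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The projections $z_t$ and $(I-UU^\T)x_t=\sigma_t(I-UU^\T)w$ are independent. So $p_t(x)$ is proportional to $\pi_t(U^\T x)\exp(-\norm{(I-UU^\T)x}^2/(2\sigma_t^2))$, and
\begin{equation}\label{eq:decomp}
s_\star(x)=U\nabla\log\pi_t(U^\T x)-\sigma_t^{-2}(I-UU^\T)x .
\end{equation}
Define $\e$ by $\e^{d+5}=(L\kappa_z)^{d+3}\eta^2$. The two terms in parentheses in \eqref{eq:main} are $\e^2$ and $D\eta/\sigma_t^2$. In both cases of the theorem, each is at most one. Take $h$ and $r$ from Proposition~\ref{prop:latent}, and note that
\[
r=\frac{\e^2}\eta=(L\kappa_z)^{\frac{2(d+3)}{d+5}}\eta^{-\frac{d+1}{d+5}}=\tfrac12\bar R_t\,n^{\frac{d+1}{2(d+5)}} .
\]
Set $s(x):=Uh(U^\T x)-\sigma_t^{-2}(I-UU^\T)x$. Since $I-UU^\T$ is a sum of $D-d$ rank-one orthogonal projections, Fact~\ref{fact:F1}(b,c) gives $\fnorm s\le r+2(D-d)/\sigma_t^2$. This is at most $R_t$ in case (ii). In case (i) we have $\eta\le(\sigma_t^2/D)^3\le1$, so $r\ge\eta^{-1/3}\ge D/\sigma_t^2$, and again $\fnorm s\le2r+D/\sigma_t^2=R_t$.

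By \eqref{eq:decomp}, $\calR_t(s)$ equals the mean squared error of $h$. Since $r^2\kappa_z^2/n\le r^2\eta^2=\e^4$, we get $\calR_t(s)\le O_d(1)\,\e^2\log^2n$. In both cases,
\[
R_t\eta\le2\e^2+2D\eta/\sigma_t^2\le4 ,
\]
and so $R_t^2\eta^2\le4R_t\eta$. Proposition~\ref{prop:oracle} now gives \eqref{eq:main}.
\end{proof}

\section{Analysis of independent components}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
By Minkowski's inequality, $\big|\norm{x_0}\big|_q^2\le\sum_j\big|\norm{z_0^{(j)}}\big|_q^2\lesssim\mu_0^2+\beta^2q$. So the first bound in \eqref{eq:moments} holds. The vectors $U_j^\T x_t$ are independent. If $\pi_t^{(j)}$ denotes the density of the $j$-th, then
\[
s_\star(x)=\sum_jU_j\nabla\log\pi_t^{(j)}(U_j^\T x).
\]
Define $\e_j$ by $\e_j^{d_j+5}=(L_j\kappa_j)^{d_j+3}K\eta^2$. The condition on $n$ gives $\e_j\le1$. Proposition~\ref{prop:latent}, applied to the $j$-th component, provides a network $h_j$ of norm at most $r_j=\e_j^2/(\sqrt K\eta)$, and $\sum_jr_j=R_t$. Thus $s:=\sum_jU_jh_j(U_j^\T\,\cdot)$ has $\fnorm s\le R_t$.

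The ranges of the $U_j$ are orthogonal and $r_j^2\kappa_j^2/n\le r_j^2\eta^2\le\e_j^2$, so $\calR_t(s)\le\sum_jO_{d_j}(1)\,\e_j^2\log^2n$. Also $R_t\eta\le\sum_j\e_j^2$, and by Cauchy--Schwarz,
\[
R_t^2\eta^2\le K\sum_jr_j^2\eta^2=\sum_j\e_j^4\le\sum_j\e_j^2 .
\]
Proposition~\ref{prop:oracle} completes the proof.
\end{proof}

\end{document}
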